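\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\ka}{\varkappa}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Nat}{{\mathbb N}}
\newcommand{\bn}{{\bf n}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Rules for a Light-Tailed Number of Types]{Species Sampling Rules for a Light-Tailed Number of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\noindent
Every distribution on the positive integers with full support and all moments finite is shown to be the law of the number of types in an exchangeable partition whose updating rule is rational in the occupancy counts. For shifted Poisson laws a rule of degree at most $k+O(1)$ suffices, where $k$ is the number of types seen so far. Conversely, if the number of types is unbounded and has all moments finite, then the degree is at least $k-1$ for infinitely many $k$.
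\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
\noindent
Gnedin \cite{G} found an exchangeable partition of $\Nat=\{1,2,\dots\}$ which has a finite random number of blocks and can be grown by an elementary rule. We describe it in terms of balls and boxes, and refer to \cite{CSP} for background. Suppose the first $n$ balls occupy $k$ boxes, with occupancy counts $\bn=(n_1,\dots,n_k)$. Throughout, $n$ stands for $n_1+\dots+n_k$. The next ball goes
\begin{itemize}
\item[(O)] to the $j$th old box with probability $\omega_j(\bn)=A_j(\bn)/Q(\bn)$,
\item[(N)] to a new box with probability $\nu(\bn)=A_0(\bn)/Q(\bn)$,
\end{itemize}
where $Q=A_0+\dots+A_k$ and the weights are
$$A_j=(n_j+1)(n-k+\gamma),\qquad A_0=k^2-\gamma k+\zeta .$$
The Ewens-Pitman rule has the same shape, with $A_j=n_j-\alpha$ and $A_0=\theta+k\alpha$. In Gnedin's model with $\gamma>0$ the total number of boxes $K$ is finite. It is either bounded, or has the power-like distribution $\prob(K=\ka)\sim c\ka^{-\gamma-1}$.

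Both models are Gibbs partitions \cite{Gibbs}, and within this class simple formulas are scarce. Kerov \cite{Kerov} characterized the Ewens-Pitman family by a factorization of the Gibbs weights. Gnedin asked whether the more general factorization behind his model has further solutions, and a negative answer is recorded in \cite[Remark 2]{Cerquetti}. Arbitrary laws of $K$, the Poisson and geometric among them, are obtained by mixing symmetric Dirichlet models or by normalizing a random number of independent weights. The partition probabilities are then given by infinite series \cite{DeBlasi, FMG, MH} or by integrals \cite{AD}. For geometric $K$ a finite formula is implicit in the theory of regenerative compositions \cite{RegCS}: use stick-breaking with i.i.d. factors whose law mixes the uniform distribution with an atom at $1$. The resulting rule is rational in $\bn$, but it involves sums over the $k!$ orderings of the boxes, with linear denominators indexed by sets of boxes.

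This leaves two questions. Which laws of $K$ are compatible with polynomial weights in (O) and (N)? And how large must the degree of the weights be to avoid a power-like tail?

We consider exchangeable partitions, of Gibbs type or not, for which $K$ is {\it almost surely finite and unbounded}. Such a partition has positive frequencies $P_1,\dots,P_K$ with sum $1$. Its exchangeable partition probability function (EPPF) is given by Kingman's representation \cite[Chapter 2]{CSP},
\begin{equation}\label{paint}
p(\bn)=\E\sum_{i_1,\dots,i_k\ {\rm distinct}}P_{i_1}^{n_1}\cdots P_{i_k}^{n_k},
\end{equation}
and is strictly positive. With $\be_j$ denoting the $j$th unit vector, we have
$$\omega_j(\bn)=p(\bn+\be_j)/p(\bn),\qquad \nu(\bn)=p(\bn,1)/p(\bn).$$
Define the {\it degree} $d_k\le\infty$ as the least $d$ such that (O) and (N) hold on $\Nat^k$ with real polynomials $A_0,\dots,A_k$ of total degree at most $d$, whose sum $Q$ has no zero in $\Nat^k$. The coefficients may depend on $k$ in any way. We call the rule {\it rational} if all $d_k$ are finite. Thus Gnedin's rule has $d_k\le 2$.

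The present note shows that every law on $\Nat$ with full support and all moments finite is the law of $K$ under some rational rule (Theorem \ref{T1}). The degree can be kept to $O(k)$ for geometric laws, and to $k+O(1)$ for Poisson laws shifted by one. In the other direction, if $K$ has all moments finite, then $d_k\ge k-1$ for infinitely many $k$ (Theorem \ref{T2}). Moreover, a rational rule with $d_k\le k-2$ for all large $k$ forces $\prob(K\ge x)\ge x^{-r}$ for some $r$ and all large $x$ (Section \ref{Heavy}). So the heavy tail observed in \cite{G} at degree $2$ persists up to degree $k-2$. We begin with an explicit model in which it has disappeared by degree $k+2$.

\section{Construction of a partition with a Poisson-like tail}\label{Ex}
\noindent
Write $(x)_m=x(x+1)\cdots(x+m-1)$, and let $\sigma_j$ be the $j$th elementary symmetric polynomial. Let $\chi_m$ equal $1$ for even $m$ and $0$ for odd $m$, and put
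$$\beta_{k,j}={\lfloor (k+j)/2\rfloor\choose j}\Big/{k\choose j},\qquad 0\le j\le k,$$
so that $0\le\beta_{k,j}\le1$. Fix $0<\lambda<1$ and define polynomials of degree at most $k+1$ by
\begin{multline*}
S_k(\bn)=\sum_{j=0}^k(-\lambda)^j\beta_{k,j}\,\sigma_j(n_1-1,\dots,n_k-1)\\
\times(n+k+j+\lambda\chi_{k+j})\,(n+k+j+1)_{k-j}.
\end{multline*}
The next ball is sent
\begin{itemize}
\item[$({\rm O}^\lambda)$] to the $j$th old box with probability
$$\omega_j(\bn)={(n_j+1)\,S_k(\bn+\be_j)\over (n+2k+1)\,S_k(\bn)},$$
\item[$({\rm N}^\lambda)$] to a new box with the remaining probability.
\end{itemize}
This rule has $d_k\le k+2$. A value of $S_k$ takes $O(k^2)$ arithmetic operations, whatever the number of balls.

We verify in the next section that the rule generates an exchangeable partition with EPPF
\begin{equation}\label{EPPF}
p(\bn)={k!\,\lambda^{k-1}S_k(\bn)\over (n+2k)!}\prod_{j=1}^k n_j!\,.
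\end{equation}
For three balls this gives
$$p(3)=1-{\lambda\over2}-{\lambda^2\over10},\qquad p(2,1)={\lambda\over6}+{\lambda^2\over60},\qquad p(1,1,1)={\lambda^2\over20}.$$
We shall also see that $\prob(K=\ka)$ lies between two positive multiples of $\lambda^{\ka-1}/(\ka-1)!$, and that
\begin{equation}\label{pgf}
\E z^K=z\cosh\bigl(\lambda\sqrt{z^2-z}\bigr)+\sqrt{z^2-z}\,\sinh\bigl(\lambda\sqrt{z^2-z}\bigr).
\end{equation}

\section{Signed mixture representation}\label{Signed}
\noindent
In an ordinary mixture over the number of types, every component with at least $k$ types contributes to $p(n_1,\dots,n_k)$. We shall instead mix {\it signed} combinations of Dirichlet models, chosen so that only finitely many of them contribute for each $k$. The cancellation is that of the classical parity example, in which $\ell$ dependent bits are such that any $\ell-1$ of them are independent.

Let $X_1,X_2,\dots$ be indeterminates. We say that the monomial $X_\mu=X_{\mu_1}\cdots X_{\mu_\ka}$ has {\it length} $\ka$ and {\it weight} $M=\mu_1+\dots+\mu_\ka$. It will stand for the Dirichlet$(\mu_1,\dots,\mu_\ka)$ distribution on the simplex $\Delta_\ka$ of probability vectors $y=(y_1,\dots,y_\ka)$. Densities and integrals on $\Delta_\ka$ are taken relative to the uniform probability measure. The Dirichlet density is
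\begin{equation}\label{dens}
{M-1\choose \ka-1}\;{(M-\ka)!\over\prod_i(\mu_i-1)!}\prod_{i=1}^\ka y_i^{\mu_i-1}\ \le\ {M-1\choose\ka-1},
\end{equation}
where the bound follows from the multinomial theorem. Let $\ph_\ka[X_\mu]$ be the average of this density over permutations of the coordinates, and let $\ph_i[X_\mu]=0$ for $i\ne\ka$. Extend $\ph_\ka$ by linearity to polynomials without constant term.

Introduce the commuting derivations $D_r=\sum_m (m)_r\,\partial/\partial X_m$, and for a polynomial $H$ set
$$\langle H\rangle(\bn)=(D_{n_1}\cdots D_{n_k}H)(\one),\qquad \one=(1,1,\dots).$$
By the product rule,
\begin{equation}\label{mono}
\langle X_\mu\rangle(\bn)=\sum_{i_1,\dots,i_k\ {\rm distinct}}(\mu_{i_1})_{n_1}\cdots(\mu_{i_k})_{n_k}.
\end{equation}
Hence, by (\ref{paint}) and the formula for Dirichlet moments, $\langle X_\mu\rangle(\bn)/(M)_n$ is the EPPF for sampling from Dirichlet$(\mu)$ frequencies. We say that $H$ {\it vanishes to order} $\ell\ge0$ if all its partial derivatives of order less than $\ell$ vanish at $\one$. In that case $\langle H\rangle(\bn)=0$ for $k<\ell$.

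\begin{lemma}\label{L1}
For each $M\in\Nat$ let $H_M$ be a linear combination of monomials of weight $M$ which vanishes to order $\ell_M$, where $\ell_M\to\infty$. Let $c_M$ be real numbers with $\sum_{\ka,M}|c_M|\,\|\ph_\ka[H_M]\|_\infty<\infty$. Suppose that the functions
$$\ph_\ka=\sum_Mc_M\,\ph_\ka[H_M]$$
are strictly positive and that $\sum_\ka\int\ph_\ka=1$. Choose $K$ and the frequencies according to the densities $\ph_\ka$ on the disjoint union of the $\Delta_\ka$. Then the resulting partition has EPPF
\begin{equation}\label{finite}
p(\bn)=\sum_{M\le M_k}c_M{\langle H_M\rangle(\bn)\over (M)_n},\qquad M_k:=\max\{M:\ell_M\le k\},
\end{equation}
and $d_k\le M_k-k+1$.
\end{lemma}

\begin{proof}
The sum under the expectation in (\ref{paint}) is at most $1$, so we may integrate term by term. This gives the series in (\ref{finite}) extended over all $M$, and the terms with $M>M_k$ are zero.

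The ratio $(m)_r/r!={r+m-1\choose m-1}$ is a polynomial in $r$ of degree $m-1$. So by (\ref{mono}), $\langle H_M\rangle(\bn)/\prod n_j!$ is a polynomial in $\bn$ of degree at most $M-k$, equal to zero if $M<k$. Since
$${1\over (M)_n}={\Gamma(M)\,(n+M)_{M_k-M}\over\Gamma(n+M_k)},$$
we obtain $p(\bn)=S(\bn)\prod n_j!/\Gamma(n+M_k)$ with a polynomial $S$ of degree at most $M_k-k$. This polynomial is positive on $\Nat^k$ because $p$ is. Now take $A_j=(n_j+1)S(\bn+\be_j)$, $Q=(n+M_k)S(\bn)$ and $A_0=Q-A_1-\dots-A_k$.
\end{proof}

To obtain the model of Section \ref{Ex}, write $M=2L+s$ with $s\in\{0,1\}$ and take
$$H_M=X_1^s(X_1^2-X_2)^L,\qquad \ell_M=L,\qquad c_M={\lambda^{M-1}\over (M-1)!}.$$
By (\ref{dens}) and the multinomial theorem,
\begin{equation}\label{two}
\ph_\ka[X_1^{\ka-j}X_2^j]=(\ka)_j\,\sigma_j(y)\Big/{\ka\choose j},\qquad 0\le\sigma_j(y)\le {1\over j!}.
\end{equation}
The monomial in (\ref{two}) has weight $\ka+j$, so the binomial expansion of $H_M$ yields
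$$\ph_\ka(y)={\lambda^{\ka-1}\over(\ka-1)!}\sum_{j=0}^\ka(-\lambda)^j\beta_{\ka,j}\,\sigma_j(y).$$
The $j$th term of the sum is at most $1/j!$ in absolute value, which gives the summability required in Lemma \ref{L1}. For $\ka=1$ the sum equals $1-\lambda$. For $\ka\ge2$ we have $\beta_{\ka,1}\le2/3$, so the sum is at least $1-2/3-(\sinh 1-1)>0$.

Substituting $z$ for every $X_m$ turns a monomial of length $\ka$ into $z^\ka$. Therefore
$$\sum_\ka z^\ka\int\ph_\ka=\sum_Mc_M\,z^s(z^2-z)^L.$$
This is the right side of (\ref{pgf}), and it equals $1$ at $z=1$. So Lemma \ref{L1} applies, and the assertions about $K$ follow.

To evaluate (\ref{finite}), substitute $X_1=1+u$ and $X_2=1+2u+v$. Then $H_M=(1+u)^s(u^2-v)^L$ and $D_r=r!\,(\partial_u+(r-1)\partial_v)$, whence
$$\langle H_M\rangle(\bn)=\prod_{i=1}^k n_i!\ \sum_{j=0}^k j!\,(k-j)!\,\sigma_j(n_1-1,\dots,n_k-1)\,[u^{k-j}v^j]H_M.$$
The coefficient $[u^{k-j}v^j]H_M$ equals $(-1)^j{\lfloor(k+j)/2\rfloor\choose j}$ if $M=k+j$, or if $M=k+j+1$ with $k+j$ even. Otherwise it is zero. As $c_M/(M)_n=\lambda^{M-1}/(n+M-1)!$, we arrive at (\ref{EPPF}), and thus at the rule $({\rm O}^\lambda)$.

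\section{Prescribing the number of boxes}
\noindent
A different choice of the $H_M$ allows us to match a given law of $K$ exactly.

\begin{theorem}\label{T1}
Let $(q_\ka)$ be a distribution on $\Nat$ with all $q_\ka>0$ and all moments finite, and let $0<\eps<1$. There is an exchangeable partition with a rational rule such that $\prob(K=\ka)=q_\ka$ for all $\ka$. Given $K=\ka$, its frequencies in random order have a density on $\Delta_\ka$ with values in $[1-\eps,1+\eps]$. Furthermore, the partition can be chosen so that
\begin{itemize}
\item[(i)] $d_k=O(k)$, if $e^{-C\ka}\le q_\ka\le e^{-c\ka}$ for some $c,C>0$ and all large $\ka$;
\item[(ii)] $d_k\le k+O(1)$, if $q_{\ka+1}/q_\ka=O(1/\ka)$.
\end{itemize}
The implied constants depend on $(q_\ka)$ and $\eps$.
\end{theorem}

\begin{proof}
Put $\delta=\eps/4$. We claim that it suffices to find polynomials $H_M=X_1^M+G_M$ of weight $M$, vanishing to orders $\ell_M\to\infty$, such that
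\begin{equation}\label{small}
\sum_Mq_M\,\|\ph_\ka[G_M]\|_\infty\le\delta q_\ka\qquad{\rm for~all~}\ka.
\end{equation}
Indeed, consider the Banach space of sequences with norm $\sup_\ka|c_\ka|/q_\ka$. By (\ref{small}) the operator $(Tc)_\ka=\sum_Mc_M\int\ph_\ka[G_M]$ has norm at most $\delta<1/2$. So the equation $c+Tc=q$ has a solution with $|c_M|\le2q_M$. The function $\ph_\ka=c_\ka+\sum_Mc_M\ph_\ka[G_M]$ then has integral $q_\ka$, and
$$|\ph_\ka-q_\ka|=\Bigl|\sum_Mc_M\Bigl(\ph_\ka[G_M]-\int\ph_\ka[G_M]\Bigr)\Bigr|\le4\delta q_\ka=\eps q_\ka.$$
The summability in Lemma \ref{L1} also follows from (\ref{small}), so the lemma provides the partition.

\smallskip
{\it The general case.} For $m\ge2$ the polynomial $Y_m=X_1X_{m-1}-X_m$ has weight $m$ and vanishes at $\one$. With the convention $X_0=1$, there is the telescoping identity
$$X_1^M=X_M+\sum_{m=2}^MY_mX_1^{M-m},\qquad M\ge0.$$
Apply it $\ell$ times, each time to the remaining power of $X_1$. We get $X_1^M=H_M-G_M$, where every term of $H_M$ contains $\ell$ factors $Y_m$, and
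$$G_M=-\sum_{j=0}^{\ell-1}\ \sum_{\substack{m_1,\dots,m_j\ge2\\ m_1+\dots+m_j\le M}}Y_{m_1}\cdots Y_{m_j}X_{M-m_1-\dots-m_j}.$$
Thus $H_M$ vanishes to order $\ell$. For $\ell=0$ we have $G_M=0$.

The inner sum has at most ${M\choose j}$ terms, and each expands into $2^j$ signed monomials of length at most $2j+1$. Hence $\ph_\ka[G_M]=0$ for $\ka\ge2\ell$. For $1\le\ell\le M/4$ the bound (\ref{dens}) gives
$$\|\ph_\ka[G_M]\|_\infty\le2^\ell{M\choose\ell}{M\choose2\ell}\le(eM/\ell)^{3\ell}.$$
Put
$$\Lambda(M,\ell)={q_M\,(eM/\ell)^{3\ell}\over\min_{\ka\le2\ell}q_\ka}\quad(\ell\ge1),\qquad\Lambda(M,0)=0.$$
Then (\ref{small}) holds as soon as $\ell_M\le M/4$ and $\sum_M\Lambda(M,\ell_M)\le\delta$.

For fixed $\ell$ the series $\sum_M\Lambda(M,\ell)$ converges by the moment assumption. Choose $N_1<N_2<\cdots$ with $N_\ell\ge4\ell$ and $\sum_{M\ge N_\ell}\Lambda(M,\ell)\le\delta2^{-\ell}$. It remains to set $\ell_M=0$ for $M<N_1$, and $\ell_M=\ell$ for $N_\ell\le M<N_{\ell+1}$.

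\smallskip
{\it Case} (i). Increase $C$ so that $q_\ka\ge e^{-C\ka}$ for all $\ka$. If $\tau\in(0,1/4)$ is small enough, then for large $M$
$$\Lambda(M,\lfloor\tau M\rfloor)\le\exp\{-cM+3\tau M\log(e/\tau)+2C\tau M\}\le e^{-cM/2}.$$
So for a large $N$ we may take $\ell_M=\lfloor\tau M\rfloor$ if $M\ge N$, and $\ell_M=0$ otherwise. Then $M_k\le\max\{N,(k+1)/\tau\}$.

\smallskip
{\it Case} (ii). Choose $C$ with $q_{\ka+1}/q_\ka\le C/\ka$ for all $\ka$, so that $q_{\ka+j}\le q_\ka C^j/(\ka)_j$. Fix $J$ with $\sum_{j>J}(2C)^j/j!\le\delta$. For $M=2L+s$ with $s\in\{0,1\}$, truncate the binomial expansion of $X_1^M=X_1^s(X_2+Y_2)^L$ to
$$H_M=X_1^s\sum_{i=0}^{\min(J,L)}{L\choose i}X_2^i\,Y_2^{L-i}.$$
This polynomial vanishes to order $\ell_M=\max(L-J,0)$. Expand $Y_2=X_1^2-X_2$ and use the identity behind the Bonferroni inequalities, $\sum_{i\le J}(-1)^i{j\choose i}=(-1)^J{j-1\choose J}$ for $j\ge1$. The result is
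$$G_M=\sum_{j=J+1}^L(-1)^{j+J}{j-1\choose J}{L\choose j}X_1^{M-2j}X_2^j.$$
The $j$th monomial has length $\ka=M-j\ge L$, so ${L\choose j}\le{\ka\choose j}$. By (\ref{two}),
$$q_{\ka+j}\,\|\ph_\ka[G_{\ka+j}]\|_\infty\le q_{\ka+j}\,{2^j(\ka)_j\over j!}\le q_\ka{(2C)^j\over j!}.$$
Only $j>J$ contribute, and (\ref{small}) follows. Finally, $M_k=2(k+J)+1$ gives $d_k\le k+2J+2$.
\end{proof}

The bound on the density compares this partition with the mixture of Dirichlet$(1,\dots,1)$ models having the same law of $K$. Every event has probability between $1-\eps$ and $1+\eps$ times its probability under that mixture. Hence the updating probabilities, and the posterior probabilities for $K$, agree in the two models up to the factor $(1+\eps)/(1-\eps)$, for all samples of all sizes.

\section{Rules of low degree}
\noindent
Turning to the lower bound, we first show that a rule with $d_k\le k-2$ forces the EPPF to be of Gibbs form up to a polynomial factor. The model for this statement is the Ore--Sato theorem on hypergeometric terms in several variables (see \cite{AP}). Symmetry permits a direct proof, based on two facts about real polynomials in $n_1,\dots,n_k$.

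\begin{itemize}
\item[(a)] {\it If a nonzero polynomial of degree less than $m$ is symmetric in $m\ge5$ of the variables, then so is each of its irreducible factors.}
\end{itemize}
Indeed, the alternating group of these variables permutes the factors, taken up to scalars. There are fewer than $m$ factors, and the group is simple of order greater than $(m-1)!$, so this action is trivial. The group has no nontrivial one-dimensional characters, so each factor is invariant under it. In a monomial of degree less than $m$, two of the $m$ exponents coincide. Hence its orbits under the alternating and the symmetric group are the same, and (a) follows.

\begin{itemize}
\item[(b)] {\it If $g$ is symmetric in all variables, and $g(\bn+\bu)$ is invariant under a transposition of $n_i$ and $n_j$ with $u_i\ne u_j$, then $g$ is a polynomial in $n$.}
\end{itemize}
Here the two symmetries give $g$ the period $(u_i-u_j)(\be_i-\be_j)$. So $g$ is constant in the direction $\be_i-\be_j$, and by symmetry in all such directions.

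\begin{lemma}\label{L2}
Suppose $k\ge6$ and $d_k\le k-2$. Then on $\Nat^k$
\begin{equation}\label{form}
p(\bn)=R(\bn)\,h(n)\prod_{j=1}^kw(n_j),\qquad \nu(\bn)={A_0(\bn)\over Q_0(n)R(\bn)},
\end{equation}
where no factor vanishes, and
\begin{itemize}
\item $R$ and $A_0$ are symmetric polynomials of degree at most $k-2$, and $Q_0$ is a polynomial;
\item $R$ does not vanish identically on any complex hyperplane of the form $z_1+\dots+z_k=s$;
\item $w(1)=1$ and $w(m+1)=b(m)w(m)$ for a monic real polynomial $b$;
\item $h(n+1)=\eta(n)h(n)$ for $n\ge k$, with a real rational function $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Cancel the greatest common divisor of $A_0,\dots,A_k$. Then $Q$ is the least common denominator of $\omega_1,\dots,\omega_k$, so a permutation of the variables multiplies $Q$ by a scalar. The scalar is $1$ because $Q(1,\dots,1)\ne0$. Thus $Q$ and $A_0$ are symmetric, and permutations of the variables permute $A_1,\dots,A_k$ accordingly.

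Write $Q=Q_0(n)R(\bn)$, where $R$ collects the real irreducible factors which are not polynomials in $n$. These are symmetric by (a). If $R$ vanished on the hyperplane $z_1+\dots+z_k=s$, it would be divisible by the real minimal polynomial of $s$ evaluated at $n$, which is not the case.

Abbreviate $F(\bn+\be_j)$ to $F^{(j)}$. Computing $p(\bn+\be_1+\be_2)/p(\bn)$ in two ways gives
$$A_1A_2^{(1)}R^{(2)}=A_2A_1^{(2)}R^{(1)}.$$
Let $g$ be an irreducible factor of $R$. It does not divide $A_2$, since by symmetry it would then divide all the weights. So $g^{(1)}$ does not divide $A_2^{(1)}$. By (b) with $\bu=\be_1-\be_2$, it does not divide $R^{(2)}$ either. Therefore $R^{(1)}$ divides $A_1$. So $A_j=B_jR^{(j)}$, with polynomials $B_j$ satisfying
\begin{equation}\label{cocycle}
B_1B_2^{(1)}=B_2B_1^{(2)}.
\end{equation}
By (a) with $m=k-1$, every irreducible factor of $B_j$ is symmetric in the variables other than $n_j$.

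Let $f$ be an irreducible factor of $B_1$. If $f$ does not involve $n_2$, then it involves only $n_1$. Otherwise the translates $f_t=f(\bn+t\be_2)$, $t\in{\mathbb Z}$, are pairwise nonproportional. Let $t_-$ and $t_+$ be the least and the greatest $t$ for which $f_t$ divides $B_1$. The polynomial $g=f_{t_-}$ does not divide $B_1^{(2)}$, so by (\ref{cocycle}) it divides $B_2$. As a factor of both $B_1$ and $B_2$, it is symmetric in all variables. Next, $f_{t_++1}$ divides $B_1^{(2)}$ but not $B_1$, so it divides $B_2^{(1)}$. That is,
$$g\bigl(\bn-\be_1+(t_++1-t_-)\be_2\bigr)$$
divides $B_2$, and hence is invariant under the transposition of $n_1$ and $n_3$. By (b), $g$ is a polynomial in $n$, and so is $f$.

It follows that $B_j=b(n_j)B_0(n)$ with $b$ monic. Putting $\eta=B_0/Q_0$ we have
\begin{equation}\label{omega}
\omega_j(\bn)=b(n_j)\,\eta(n)\,R(\bn+\be_j)/R(\bn).
\end{equation}
No factor vanishes on $\Nat^k$, because $Q$ and the $\omega_j$ do not; nor does $A_0=\nu Q$. Now (\ref{form}) follows by induction on $n$, starting from $\bn=(1,\dots,1)$.
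\end{proof}

\section{The lower bound}
\noindent
In Gnedin's EPPF the factor $(\gamma)_{n-k}$, viewed as a function of $n$, has a pole at $k-\gamma$, which moves to the right as $k$ grows. We show that under any rule of low degree a pole must drift in this way, which is incompatible with finite moments, while the absence of poles is incompatible with unbounded $K$.

We use the following special case of Carlson's theorem \cite[\S5.8]{Titchmarsh}.
\begin{itemize}
\item[(C)] {\it A function which is holomorphic and of at most polynomial growth in a right half-plane, and which vanishes at all large integers, is identically zero.}
\end{itemize}

\begin{theorem}\label{T2}
If the number of boxes $K$ of an exchangeable partition is unbounded and has all moments finite, then $d_k\ge k-1$ for infinitely many $k$.
\end{theorem}

\begin{proof}
Suppose that $d_k\le k-2$ for all $k\ge k_0$, where $k_0\ge6$. Only such $k$ are considered below, and the objects in Lemma \ref{L2} receive the index $k$. Note that a nonzero symmetric polynomial of degree less than $k$ in $k$ variables has no nonconstant factor in a single variable, since it would have $k$ such factors.

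\smallskip
{\it Step 1: $b_k$ does not depend on $k$.} Put $U(\bn)=R_{k+1}(\bn,1)$. The relation $p(\bn,1)=\nu(\bn)p(\bn)$ reads
\begin{equation}\label{link}
U(\bn)\,h_{k+1}(n+1)\prod_{j=1}^kw_{k+1}(n_j)=A_0(\bn)\,{h_k(n)\over Q_0(n)}\prod_{j=1}^kw_k(n_j).
\end{equation}
Dividing its instance at $\bn+\be_1$ by its instance at $\bn+\be_2$, we obtain
$$U^{(1)}A_0^{(2)}\,b_{k+1}(n_1)\,b_k(n_2)=U^{(2)}A_0^{(1)}\,b_k(n_1)\,b_{k+1}(n_2).$$
Both $U$ and $A_0$ are symmetric of degree less than $k$. Comparing the factors which involve only $n_1$ therefore gives $b_{k+1}=b_k$. We drop the index of $b$ and $w$. Setting $n_2=\dots=n_k=1$ in (\ref{link}), we also see that $h_{k+1}(n+1)/h_k(n)$ is rational in $n$.

\smallskip
{\it Step 2: $b$ is linear.} Let $\rho=\deg b$. By (\ref{paint}), the numbers $p(t,1,\dots,1)$, $t\in\Nat$, are the moments of a nonzero finite measure on $(0,1]$. So their successive ratios converge to some $c\in(0,1]$. By (\ref{omega}) we have $\eta_k(n)\sim cn^{-\rho}$, and by Step 1 the constant $c$ does not depend on $k$. Thus
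$$|h_k(n)|=c^n\,n!^{-\rho}\,n^{O(1)},\qquad |w(m)|=m!^{\rho}\,(m+1)^{O(1)}.$$
Writing ${n\choose\bn}$ for the multinomial coefficient, we get for fixed $k$, uniformly in $\bn$,
\begin{equation}\label{size}
{1\over k!}{n\choose\bn}p(\bn)=|R_k(\bn)|\,c^n{n\choose\bn}^{1-\rho}n^{O(1)}.
\end{equation}
The left side is the probability that the counts of the first $n$ balls, listed in random order, form the vector $\bn$.

If $\rho=0$, taking $\bn=(t,\dots,t)$ with $t\to\infty$ gives $ck\le1$ for every $k\ge k_0$, which is impossible. So $\rho\ge1$. Choose $k\ge k_0$ with $\prob(K=k)>0$. There is $\delta>0$ such that for all large $n$, with probability at least $\delta$, the first $n$ balls occupy $k$ boxes and all counts are at least $\delta n$. For such counts ${n\choose\bn}\ge2^{\delta n}$. Summing (\ref{size}) over them gives $\delta\le c^n2^{(1-\rho)\delta n}n^{O(1)}$. Hence $\rho=1$ and $c=1$.

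Write $b(m)=m+a$, where $-a\notin\Nat$. After absorbing a constant into $h_k$ we have
\begin{equation}\label{gamma}
p(\bn)=R_k(\bn)\,h_k(n)\prod_{j=1}^k\Gamma(n_j+a).
\end{equation}
Factor $\eta_k(n)=\prod_{i=1}^m(n+u_i)/\prod_{i=0}^m(n+v_i)$ in lowest terms. Then $h_k$ extends to the meromorphic function
\begin{equation}\label{hk}
h_k(z)={\rm const}\cdot{\prod_{i=1}^m\Gamma(z+u_i)\over\prod_{i=0}^m\Gamma(z+v_i)},
\end{equation}
with parameters depending on $k$.

\smallskip
{\it Step 3: $a>0$, and every $h_k$ is entire.} For $\bz\in{\mathbb C}^k$ write $z=z_1+\dots+z_k$. Formula (\ref{paint}) defines a function $p(\bz)$ which is holomorphic, and bounded by $\E K^k$, in the domain where all $\re z_j>0$. When all real parts are large, the right side of (\ref{gamma}) is holomorphic too. It has polynomial growth in each variable separately, since that variable enters equally many gamma functions in the numerator and in the denominator. Applying (C) to one variable at a time, and continuing analytically, we find that
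$$R_k(\bz)\,h_k(z)=p(\bz)\Big/\prod_{j=1}^k\Gamma(z_j+a)\qquad{\rm whenever~all~}\re z_j>0.$$
The right side is holomorphic, and $R_k$ does not vanish identically on any hyperplane $z=s$. So $h_k$ has no poles with positive real part.

If $a\le0$, let $z_1\downarrow-a$ with $z_2,\dots,z_k$ large and real. The right side tends to $0$, while $h_k(z)$ has a nonzero limit. Then $z_1+a$ divides $R_k$, which is impossible. So $a>0$.

The addition rule $p(\bz,1)=p(\bz)-\sum_jp(\bz+\be_j)$ holds for complex arguments, because the frequencies add up to $1$. It yields the identity of meromorphic functions
\begin{multline}\label{add}
\Gamma(1+a)\,R_{k+1}(\bz,1)\,h_{k+1}(z+1)\\
=R_k(\bz)\,h_k(z)-h_k(z+1)\sum_{j=1}^k(z_j+a)R_k(\bz+\be_j).
\end{multline}
Suppose $h_k$ has a pole $s$. Adding a nonnegative integer to $s$, we may assume that $s+1$ is not a pole. Then the right side of (\ref{add}) is singular at those points of the hyperplane $z=s$ where $R_k\ne0$. So $h_{k+1}$ has a pole at $s+1$. Repeating the argument, we reach a pole with positive real part at some higher value of $k$, a contradiction.

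\smallskip
{\it Step 4: a common denominator.} We claim that there is a number $M$ such that $\Gamma(z+M)h_k(z)$ is a polynomial for every $k\ge k_0$.

Take $k=k_0$ first. As (\ref{hk}) has no poles far to the left, each class modulo ${\mathbb Z}$ contains at least as many of the $v_i$ as of the $u_i$. Pairing them off, we find that $\Gamma(z+v)h_k(z)$ is rational for some $v$. Since $h_k$ is entire, the poles of this rational function are simple and lie among $-v,-v-1,\dots$. So $M=v+N$ works for a large integer $N$.

Assume the claim for $k$, and put $\pi(z)=\Gamma(z+M)h_{k+1}(z)$. Multiplying (\ref{add}) by $\Gamma(z+1+M)$ shows that $R_{k+1}(\bz,1)\,\pi(z+1)$ is a polynomial in $\bz$. So $\pi$ is rational. Suppose it has a pole $s$, and restrict $R_{k+1}$ to the hyperplane $z_1+\dots+z_{k+1}=s$. The restriction is a nonzero polynomial which vanishes where $z_{k+1}=1$. By symmetry it is divisible by each of the $k+1$ functions $z_j-1$, and these are pairwise nonproportional on the hyperplane. This contradicts $\deg R_{k+1}\le k-1$. Thus $\pi$ is a polynomial, and the claim follows by induction.

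\smallskip
We conclude that for every $k\ge k_0$
$$p(\bn)={F_k(\bn)\over\Gamma(n+M)}\prod_{j=1}^k\Gamma(n_j+a)$$
with a nonzero polynomial $F_k$. Choose a closed ball in the interior of $\Delta_k$ on which the top homogeneous part of $F_k$ does not vanish. For large $n$, the number of vectors $\bn$ with $\bn/n$ in this ball is of order $n^{k-1}$. For each of them $|F_k(\bn)|$ is bounded away from zero, so the probability on the left of (\ref{size}) is at least a constant times $n^{1-\re M+k(a-1)}$. These probabilities add up to at most $1$, whence $ka\le\re M$. Since $a>0$, this fails for large $k$.
\end{proof}

For a Gibbs partition with a rational rule of any degree, the first formula in (\ref{form}) holds with $R=1$, and the conclusions of Step 1 are immediate. Steps 2--4 then apply unchanged. So no Gibbs partition can have a rational rule together with an unbounded $K$ whose moments are all finite. In Theorem \ref{T1} it was therefore necessary to leave the Gibbs class.

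\section{The case of an infinite moment}\label{Heavy}
\noindent
In general an infinite moment makes the tail large only along a subsequence. Under a rational rule it makes the tail large everywhere.

\begin{theorem}\label{T3}
Suppose the rule is rational, $K$ is almost surely finite, and some moment of $K$ is infinite. Then there is $r<\infty$ such that $\prob(K\ge x)\ge x^{-r}$ for all large $x$.
\end{theorem}

\begin{proof}
Let $m_k(t)=p(t,\dots,t)$, with $k$ arguments, be defined by (\ref{paint}). This is the Mellin transform of a positive measure on $(0,1]$, with abscissa of convergence $t_k\in[-\infty,1]$. For $t\in\Nat$ the ratio $m_k(t+1)/m_k(t)$ is a product of $k$ updating probabilities, so it is rational in $t$. As a ratio of successive moments it has a limit $c\in(0,1]$. Hence
$$m_k(t)={\rm const}\cdot c^t\prod_{i=1}^m{\Gamma(t+u_i)\over\Gamma(t+v_i)}$$
for $t\in\Nat$, and by (C) for all $t$ with $\re t>t_k$. This formula continues $m_k$ meromorphically. In each vertical strip the continuation has finitely many poles and polynomial growth at infinity. By Landau's theorem, a finite abscissa of convergence of the transform of a positive measure is a singular point \cite[Chapter II, \S5]{Widder}. So $t_k$ is a pole whenever it is finite. Below, $c_1,c_2,\dots$ are positive constants.

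Suppose first that $t_k>0$ for some $k$. Let $\psi(u)=u^2e^{-u}$ and
$$W(y)=\sum_{i_1,\dots,i_k\ {\rm distinct}}\psi(yP_{i_1}\cdots P_{i_k}).$$
Since $\psi(u)\le\min(1,u)$, we have $W(y)\le\min(K^k,y)$. By Mellin inversion,
$$\E W(y)={1\over2\pi i}\int_{\re t=3/2}\Gamma(2-t)\,y^t\,m_k(t)\,dt.$$
Move the contour slightly to the left of the line $\re t=t_k$. The residues give
$$\E W(y)=y^{t_k}(\log y)^j\bigl(V(\log y)+o(1)\bigr),\qquad y\to\infty,$$
where $j\ge0$ and $V(x)=\sum_la_le^{i\theta_lx}$ is a nonzero finite sum with distinct real $\theta_l$. The mean of $|V|^2$ over an interval tends to $\sum|a_l|^2$ as the length grows, uniformly in the position. So every interval of some fixed length contains a point where $|V|\ge c_1$. As $\E\min(K^k,y)$ is nondecreasing in $y$, it follows that $\E\min(K^k,y)\ge2c_2y^{t_k}$ for all large $y$. Therefore
$$\prob(K^k\ge c_2y^{t_k})\ge c_2\,y^{t_k-1},$$
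which gives the assertion.

Suppose now that $t_k\le0$ for all $k$. Choose $k$ with $\E K^k=\infty$. The expectation (\ref{paint}) at $t=0$ is the $k$th factorial moment of $K$, which is infinite. So $t_k=0$, and $m_k$ has a pole there. For small $t>0$ let $Z=(\sum_iP_i^t)^k\le K^k$. Then $\E Z\ge m_k(t)\ge c_3/t$. Grouping equal indices in the expansion of $Z^2$, we get
$$\E Z^2\le c_4\sum_{j=1}^{2k}m_j(t)\le c_5\,t^{-N}$$
for some $N$, because each $m_j$ is meromorphic at $0$. The Paley--Zygmund inequality $\prob(Z\ge\E Z/2)\ge(\E Z)^2/(4\,\E Z^2)$ now yields $\prob(K^k\ge c_3/(2t))\ge c_6t^N$ for all small $t>0$. The assertion follows again.
\end{proof}

By Theorems \ref{T2} and \ref{T3}, if $K$ is finite and unbounded, and the rule is rational with $d_k\le k-2$ for all large $k$, then the tail of $K$ is bounded below by a power.

Theorem \ref{T3} also shows that the moment assumption in Theorem \ref{T1} cannot be dropped. Mix a geometric law with the law having masses proportional to $1/x_j$ at the points $x_j=2^{j!}$. The mixture has full support and infinite mean, but its mass beyond $x_j$ decays faster than any power of $x_j$. So it is not the law of $K$ under any rational rule.

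Among partitions with $K$ unbounded and all moments finite, the least possible value of $\limsup_k(d_k-k)$ lies between $-1$ and $2$, by Theorem \ref{T2} and Section \ref{Ex}. We have not determined this value. We also leave open whether the bound of Theorem \ref{T2} holds for all large $k$, and whether degree $k+O(1)$ is attainable for geometric $K$.

\end{document}
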